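# Measuring the Inconsistency of Networks Containing Defeasible and Strict Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A database can fail the probabilistic consistency test of Goldszmidt and Pearl and still describe a population in which every default has very few exceptions. We ask how few. Let $\varepsilon^*$ be the infimum of the exception rates at which the database has a model. For inheritance networks with $n$ nodes, we show that $\varepsilon^*$ is determined, up to a factor $O(\log n)$, by the density of conflicts along closed walks. The logarithm cannot be removed from this criterion. The density is computable in polynomial time, and it vanishes exactly when the network is consistent.

We then show that the tractability of the consistency test does not extend to any fixed positive exception rate. For every fixed $0<\delta<1/4$, no polynomial algorithm distinguishes networks with $\varepsilon^*\le\delta$ from those with $\varepsilon^*\ge1-\delta$, unless P = NP. Without strict links, coin tossing achieves rate $1/2$, and no polynomial algorithm distinguishes $\varepsilon^*\le\delta$ from $\varepsilon^*\ge1/2-\delta$, unless NP $\subseteq$ BPP. Finally, the logarithmic approximation does not extend to all Horn databases, unless P = NP.

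## 1 Introduction

Some contradictions are much milder than others. Whoever asserts that swans are typically white, and also that they are typically not white, must be wrong about half the swans in one of the two assertions. Consider instead a town that kept a register of its residents every year from 1800 to 2000. Those registered in one year are typically registered in the next, and typically in the previous one. Nobody is registered in both 1800 and 2000. These statements could all be true, with each default failing in only one case out of two hundred.

The consistency norm of [Goldszmidt and Pearl, 89], which extends that of [Adams, 75], rejects both databases. It requires a probability model for *every* positive exception rate, and the town has none below $1/200$. The accompanying test is polynomial for Horn sentences and exhibits an offending subset, but it does not say which kind of contradiction it has found. The argument behind it shows only that an inconsistent database with $m$ defaults needs a rate of at least $1/m$. This bound can be wrong by a factor of order $m$, even when applied to the smallest offending subset (Example 3).

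This paper asks how high an exception rate a rejected database needs, and whether that rate can be read off its graph. We answer the question, up to a logarithmic factor, for inheritance networks that mix strict and defeasible links, in the style of [Horty and Thomason, 88]. Goldszmidt and Pearl list a graphical consistency criterion for such networks as future work, the purely defeasible case being treated in [Pearl, 87]. Such a criterion is the zero case of our main theorem.

Measuring inconsistency by the probability that must be given up is not a new idea. It is the approach of [Knight, 02] for unconditional sentences, and of [Thimm, 09] and [Picado Muiño, 11] for numerical conditionals. [Gilio, 00] propagates exact bounds through individual inference rules. [Lai et al., 16] characterize by their cycles the digraphs that represent "more than half of the $a$'s are $b$'s". The closest computational work is [Lukasiewicz, 99]. It uses graph coloring to show that exact deduction from numerical constraints between basic events is NP-hard, solves the case of trees, and mentions approximation as a remaining hope. For networks with arbitrary cycles, we know of no earlier polynomial estimate of the rate that improves on the factor $m$ above.

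Section 2 fixes the notation, and section 3 presents the graphical criterion. Section 4 turns it into a procedure and establishes limits on all efficient procedures. Examples follow in section 5 and conclusions in section 6. The appendix contains the proofs.

## 2 Notation and Preliminary Definitions

A *database* $X=D\cup S$ consists of a finite set $D$ of defeasible sentences $\phi\to\psi$ and a finite set $S$ of strict sentences $\phi\Rightarrow\psi$, where $\phi$ and $\psi$ are propositional formulas. Probability distributions are over truth assignments. We often specify one by choosing an event for each variable in some probability space.

**Definition 1** (*$\varepsilon$-model*). A distribution $P$ is an *$\varepsilon$-model* of $X$ if:

1. $P(\phi)>0$ for every antecedent $\phi$ in $X$,
2. $P(\psi|\phi)\ge1-\varepsilon$ for every $\phi\to\psi$ in $D$, and
3. $P(\psi|\phi)=1$ for every $\phi\Rightarrow\psi$ in $S$.

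The $\varepsilon$-models form the set $\mathcal P_{X,\varepsilon}$ of [Goldszmidt and Pearl, 89]. There $X$ is called *p-consistent* if this set is non-empty for all $\varepsilon>0$.

**Definition 2** (*Degree of inconsistency*). The *degree* $\varepsilon^*(X)$ is the infimum of those $\varepsilon\in[0,1]$ for which $X$ has an $\varepsilon$-model. It is 1 if there are none.

Thus $X$ is p-consistent exactly when $\varepsilon^*(X)=0$.

**Definition 3** (*Network*). A *network* is a database whose sentences, called *links*, have the forms
$$a\to b,\qquad a\Rightarrow b,\qquad a\to\neg b,\qquad a\Rightarrow\neg b,$$
where $a$ and $b$ are distinct variables, called *nodes*. The first two forms are *positive*. The positive links, directed from $a$ to $b$, make up the *positive graph*.

We write $n\ge2$ for the number of nodes. A network is *purely defeasible* if $S$ is empty. Its degree is then at most $1/2$, since independent fair coins give a $1/2$-model.

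An algorithm *estimates* a quantity $y$ *within a factor* $\rho$ if it returns a number $A$ with $A\le y\le\rho A$.

## 3 A Graphical Criterion for the Degree of Inconsistency

We first record what a node says directly about its typical members.

**Definition 4** (*Conflict*). Let $T(a)$ be the set of nodes reachable from $a$ by at most one positive defeasible link, followed by any number of positive strict links. In particular, $a\in T(a)$. Let $F(a)$ be the set of nodes $b$ such that either $a\to\neg b$ is in $X$, or $c\Rightarrow\neg b$ is in $X$ for some $c\in T(a)$.

Nodes $a$ and $a'$, possibly equal, *conflict* if $F(a)$ meets $T(a')$ or $F(a')$ meets $T(a)$.

A conflict between different nodes need not be a contradiction. Birds and penguins conflict, and the conflict is resolved by making penguins rare among birds. This remedy is unavailable along a closed walk, because the sizes of the classes must return to where they started.

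**Definition 5** (*Conflict density*). A *tour* $W$ is a closed directed walk in the positive graph, in which links may be repeated. Its *length* $|W|$ is the number of its defeasible steps.

A *conflict path* is a simple path of positive links, each traversed in either direction, that joins two distinct conflicting nodes. Let $\nu(W)$ be the largest size of a family of conflict paths, repetitions allowed, that together use no link more often than $W$ does. The *conflict density* is
$$\lambda(X)=\sup_W\frac{\nu(W)}{|W|}.$$
Here $0/0=0$, a positive number divided by 0 is $\infty$, and an empty supremum is 0. If some node conflicts with itself, we set $\lambda(X)=\infty$.

**Theorem 1** Let $X$ be a network with $n$ nodes and conflict density $\lambda$. If $\lambda=\infty$, then $\varepsilon^*(X)\ge1/2$. Otherwise,
$$\frac{\lambda}{2+3\lambda}\;\le\;\varepsilon^*(X)\;\le\;(1+4\ln n)\,\lambda .$$

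The left inequality says that a tour crowded with conflicts forces many exceptions. The right one says that, up to a logarithmic factor, nothing else does. When $\lambda=0$ the two bounds coincide.

**Corollary 1** A network is p-consistent if and only if no strongly connected component of its positive graph contains a pair of conflicting nodes, equal or distinct.

The logarithm has a concrete source. A class with many mutually exclusive subclasses must be far larger than the smallest of them, and conflicts between pairs do not fully register this.

For a graph $G$, let $\chi_f(G)$ be the fractional chromatic number. Thus $1/\chi_f(G)$ is the largest $p$ such that some random independent set contains each vertex with probability at least $p$.

**Definition 6** (*Coloring networks*). Let $G$ have $r\ge2$ vertices, and let $L\ge1$. The network $X(G,L)$ has a node $z$ and, for each vertex $v$, nodes $v_1,\dots,v_L$ with links
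$$z\to v_1\to\cdots\to v_L\Rightarrow z.$$
It also has a link $u_L\Rightarrow\neg v_L$ for each ordered pair of adjacent vertices $u,v$. The network $X'(G)$ is obtained from $X(G,r^2)$ by making every link defeasible.

**Theorem 2** For every such $G$ and $L$,
$$\varepsilon^*(X(G,L))=1-\chi_f(G)^{-1/L}
\qquad\text{and}\qquad
\frac{\ln\chi_f(G)}{4r^2}\le\varepsilon^*(X'(G))\le\frac{\ln\chi_f(G)}{r^2}.$$

**Theorem 3** For infinitely many $n$, there is a purely defeasible network with $n$ nodes for which $0<\lambda<\infty$ and $\varepsilon^*\ge\frac1{24}\lambda\ln n$.

The upper bound in Theorem 1 is therefore tight up to a constant factor. Example 2 shows the same for the lower bound.

## 4 An Effective Procedure and Its Limits

The procedure has two phases. The first computes the conflicts and solves a linear program, which assigns each node a height and separates conflicting nodes as cheaply as possible. Its optimum is $\lambda$. The second phase converts the heights into a probability model.

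**Theorem 4** For a network, $\lambda$ can be computed in polynomial time, and hence $\varepsilon^*$ can be estimated within a factor $5+8\ln n$. When $0<\lambda<\infty$, one also obtains in polynomial time a tour attaining $\lambda$, given by its link multiplicities, and a closed-form $(1+4\ln n)\lambda$-model on at most $n^2$ truth assignments.

So a network that is accurate to well within $1/\log n$ can be given an accurate model efficiently. One might hope for a guarantee independent of $n$, which would certify a rate of 40%, say, whenever the true degree is below a small enough constant. The next theorem rules this out under standard assumptions.

**Theorem 5** Fix $0<\delta<1/4$.

1. Unless P = NP, no polynomial algorithm distinguishes networks with $\varepsilon^*\le\delta$ from networks with $\varepsilon^*\ge1-\delta$.
2. Unless NP $\subseteq$ BPP, no polynomial algorithm distinguishes purely defeasible networks with $\varepsilon^*\le\delta$ from purely defeasible networks with $\varepsilon^*\ge1/2-\delta$.

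The constants 1 and $1/2$ are the largest possible degrees in the two classes. At the other end, Corollary 1 decides whether $\varepsilon^*=0$. The approximation factor must also grow with $n$.

**Theorem 6** Unless P = NP, the degree of purely defeasible networks cannot be estimated in polynomial time within any constant factor. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, it cannot be so estimated within $(\log n)^{1/4-\gamma}$, for any fixed $0<\gamma<1/4$.

Finally, although the consistency test is polynomial for all Horn databases, the estimate of Theorem 4 does not extend to them.

**Theorem 7** Fix $0<\gamma<1$. Unless P = NP, the degree of Horn databases of size $m$ cannot be estimated in polynomial time within a factor $2^{(\log m)^{1-\gamma}}$.

## 5 Examples

**Example 1** On *birds* and *penguins*.

Goldszmidt and Pearl reject the network $\{b\Rightarrow f,\ p\to b,\ p\to\neg f\}$. Here $f$ lies in both $T(p)$ and $F(p)$, so $p$ conflicts with itself and $\varepsilon^*\ge1/2$. Equality is attained by a population of penguins, half of them flying birds and the other half neither birds nor fliers.

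They also reject $\{b\to f,\ p\to b,\ p\to\neg f,\ b\to p\}$. The tour $b\to p\to b$ has length 2 and carries two conflict paths, and $\lambda=1$. Theorem 1 gives $\varepsilon^*\ge1/5$. The exact degree is $1/3$, because every $\varepsilon$-model satisfies
$$P(b)+P(p)=P(b\wedge\neg p)+P(p\wedge\neg b)+2P(b\wedge p\wedge\neg f)+2P(b\wedge p\wedge f)\le3\varepsilon\,(P(b)+P(p)).$$
Equality holds when these four groups have equal size, the first flies, and the second does not. The second contradiction is thus milder than the first.

**Example 2** On *town registers*.

Let $a_i$ mean "registered in year $i$", for $0\le i\le L$ with $L\ge3$. The links are $a_i\to a_{i+1}$ and $a_{i+1}\to a_i$ for $i<L$, together with $a_0\Rightarrow\neg a_L$. The closest conflicting nodes are $a_1$ and $a_{L-1}$, so $\lambda=1/(L-2)$.

The degree is $1/L$. The events $a_i=[i,i+L)$ in the interval $[0,2L)$ attain this rate. Conversely, let $a_j$ be the most probable node in an $\varepsilon$-model. Each member of $a_j$ is missing from $a_0$ or from $a_L$, and so falsifies one of the $L$ defeasible links pointing away from $a_j$ along the chain. Hence $P(a_j)\le L\varepsilon P(a_j)$.

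**Example 3** On *repeated splitting*.

For each $i$ modulo $m$, take the links
$$z_i\to x_i\to u_i\Rightarrow z_{i+1},\qquad z_i\to y_i\to v_i\Rightarrow z_{i+1},\qquad u_i\Rightarrow\neg v_i .$$
No node conflicts with itself. By Corollary 1, every inconsistent subset contains a directed cycle, and therefore at least $2m$ defaults. Counting the defaults in an offending subset certifies a degree of at most $1/(2m)$.

Now consider a tour that goes around twice, once by each branch. It has length $4m$ and carries the $2m$ conflict paths $x_i,z_i,y_i$ and $u_i,z_{i+1},v_i$. So $\lambda\ge1/2$, and $\varepsilon^*\ge1/7$ for every $m$. This contradiction is severe, although no small part of the network reveals it.

## 6 Conclusions

Networks rejected by the probabilistic norm of consistency range from accurate descriptions of real populations to flat contradictions. Conflict density places a network on this scale within a logarithmic factor. A tour certifies the lower bound and an explicit model certifies the upper one. Consistency is easy to decide because it asks for rate zero: under the assumptions of Theorem 5, a small fixed rate cannot be efficiently told apart from an almost maximal one.

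Two questions remain open. The first is the gap between the factors $(\log n)^{1/4-\gamma}$ and $\log n$. By Theorem 2, a factor $o(\log n)$ would distinguish 3-colorable graphs on $r$ vertices from graphs needing $r^\gamma$ colors, for every fixed $\gamma>0$. The best coloring guarantee we know of uses $O(r^{0.1537})$ colors [Deguchi et al., 26]. The second question is whether a logarithmic estimate survives when antecedents may be negated variables.

## Acknowledgments

Several techniques are borrowed. The duality between path packings and lengths is that of multicommodity flow [Garg et al., 96]. Weights that decay exponentially with distance appear in [McSherry and Talwar, 07], and the coupling of distributions through a common threshold appears in [Kleinberg and Tardos, 02]. The proof of Theorem 5(2) uses sampled products as in [Berman and Schnitger, 92], and randomized assignments as in [Feige and Kilian, 98] and [Chan, 16]. Corollary 1 is close in spirit to Pearl's criterion and to the Loop rule of [Kraus et al., 90].

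## A Appendix: Theorems and Proofs

For a positive link $e$, put $w(e)=1$ if $e$ is defeasible and $w(e)=0$ if it is strict.

**Lemma 1** Let $P$ be an $\varepsilon$-model of a network, and let $P(a)>0$. Then $P(c|a)\ge1-\varepsilon$ for $c\in T(a)$, and $P(c|a)\le\varepsilon$ for $c\in F(a)$.

**Proof** If $c\in T(a)$, there is a node $b$, equal to $a$ or with $a\to b$ in $X$, from which strict links lead to $c$. Then $P(b|a)\ge1-\varepsilon$ and $P(b\wedge\neg c)=0$.

If $c\in F(a)$, then either $a\to\neg c$ is a link, or $P(c'\wedge c)=0$ for some $c'\in T(a)$. Both cases give $P(c|a)\le\varepsilon$. ∎

**Lemma 2** We have $\lambda>0$ if and only if some strongly connected component of the positive graph contains conflicting nodes, equal or distinct. In that case $\lambda\ge1/(n-1)$.

**Proof** If a node conflicts with itself, then $\lambda=\infty$. Suppose none does. A conflict path counted by $\nu(W)$ has both ends on $W$, and hence in one component. Conversely, let $a\ne a'$ conflict and lie in one component. Simple directed paths from $a$ to $a'$ and from $a'$ to $a$ are two conflict paths. Together they form a tour with at most $2(n-1)$ steps. ∎

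Given real *heights* $h(a)$ on the nodes and a number $\tau\ge0$, assign each positive link $e$ from $a$ to $b$ the length
$$\ell(e)=h(b)-h(a)+\tau w(e). \tag{1}$$
Call $(h,\tau)$ *admissible* if all these lengths are non-negative and every conflict path has total length at least 1.

**Lemma 3** Suppose no node conflicts with itself. Then $\lambda$ is the least $\tau$ occurring in an admissible pair, and $\lambda=\infty$ if there is no such pair.

**Proof** Take a variable $f_e\ge0$ for each positive link and a variable $y_\pi\ge0$ for each conflict path. Maximize $\sum_\pi y_\pi$ subject to
$$f\text{ is conserved at every node},\qquad \sum_e w(e)f_e\le1,\qquad \sum_{\pi\ni e}y_\pi\le f_e\ \text{ for all }e. \tag{2}$$
The zero vector is feasible. We claim that the value of this program is $\lambda$.

A tour $W$ with $|W|>0$, together with its family of paths, gives after scaling a solution of value $\nu(W)/|W|$. If $|W|=0<\nu(W)$, it gives solutions of arbitrarily large value. So the value is at least $\lambda$.

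Conversely, let $\lambda<\infty$, and multiply a rational solution by a common denominator. Each connected component of the resulting integer circulation is Eulerian, so it is traversed by a tour $W_j$. Each path with $y_\pi>0$ lies in one component. For the scaled solution,
$$\sum_\pi y_\pi\le\sum_j\nu(W_j)\le\lambda\sum_j|W_j|=\lambda\sum_e w(e)f_e. \tag{3}$$
This proves the claim.

The dual of (2) minimizes $\tau\ge0$ subject to $0\le\ell(e)\le h(b)-h(a)+\tau w(e)$ for each link, and $\sum_{e\in\pi}\ell(e)\ge1$ for each conflict path. Raising every $\ell(e)$ to its upper bound preserves feasibility. The lemma follows from linear programming duality. ∎

**Theorem 1** For a network with $\lambda=\infty$, we have $\varepsilon^*\ge1/2$. For a network with $\lambda<\infty$, we have $\lambda/(2+3\lambda)\le\varepsilon^*\le(1+4\ln n)\lambda$.

**Proof of the lower bounds:** Both bounds are at most $1/2$, so it suffices to consider an $\varepsilon$-model $P$ with $\varepsilon<1/2$.

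A node $a$ with $F(a)\ne\emptyset$ is the antecedent of some link, so $P(a)>0$. By Lemma 1, no node conflicts with itself.

For nodes of positive probability, let $V(a,b)$ be the total variation distance between $P(\cdot|a)$ and $P(\cdot|b)$. Summing the pointwise minimum of these two distributions gives
$$V(a,b)=1-\frac{P(a\wedge b)}{\max\{P(a),P(b)\}}.$$

Put $\theta=-\ln(1-\varepsilon)$. For a positive link $e$ from $a$ to $b$, put $\Delta(e)=\ln P(b)-\ln P(a)$. The link gives $P(a\wedge b)\ge\exp(-\theta w(e))P(a)$, and therefore $\Delta(e)\ge-\theta w(e)$. Using $1-x\le-\ln x$, we obtain
$$V(a,b)\le\theta w(e)+\max\{\Delta(e),0\}\le\Delta(e)+2\theta w(e). \tag{4}$$

The terms $\Delta(e)$ cancel around a tour $W$. So the sum of $V$ over the steps of $W$ is at most $2\theta|W|$.

By Lemma 1, conflicting nodes $a,a'$ on $W$ have $V(a,a')\ge1-2\varepsilon$. By the triangle inequality, the sum of $V$ along each conflict path carried by $W$ is at least $1-2\varepsilon$. Hence
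$$(1-2\varepsilon)\,\nu(W)\le2\theta|W|.$$

It follows that $\lambda$ is finite, which proves the assertion for $\lambda=\infty$. Since $\theta\le\varepsilon/(1-\varepsilon)$, we also get
$$\lambda(1-3\varepsilon)\le\lambda(1-2\varepsilon)(1-\varepsilon)\le2\varepsilon.$$
This rearranges to $\varepsilon\ge\lambda/(2+3\lambda)$.

**Proof of the upper bound:** Let $\lambda<\infty$, so that no node conflicts with itself. Take an admissible pair $(h,\lambda)$ from Lemma 3. Let $d(a,b)$ be the shortest path distance under the lengths (1), ignoring directions, with $d=\infty$ between disconnected nodes. Conflicting nodes are at distance at least 1.

Fix $\beta>0$ and define
$$g_a(v)=\exp\big(\beta(h(a)-d(a,v))\big),$$
where $\exp(-\infty)=0$. Consider the space of pairs $(v,\xi)$, where $v$ is a node and $\xi>0$. Let $\mu$ be the product of counting measure and Lebesgue measure on it. Define
$$
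\begin{aligned}
U_a&=\{(v,\xi):\xi\le g_a(v)\},\\
B_a&=\{(v,\xi)\in U_a: d(a,v)<1/2\},\\
E_c&=U_c\cap\bigcup_{a:\,c\in T(a)}B_a .
\end{aligned} \tag{5}
$$
The model is $\mu$ normalized on $\bigcup_aU_a$, with node $c$ true on $E_c$. We need three facts.

(i) Since $a\in T(a)$, we have $B_a\subseteq E_a\subseteq U_a$. The points with $v=a$ show that $\mu(B_a)\ge\exp(\beta h(a))>0$. Each $v$ with $d(a,v)\ge1/2$ contributes at most $\exp(\beta h(a)-\beta/2)$ to $\mu(U_a)$. So, with $\eta=n\exp(-\beta/2)$,
$$\mu(U_a\setminus B_a)\le\eta\,\mu(B_a).$$

(ii) For a positive link $e$ from $a$ to $b$, we have $d(b,v)\le\ell(e)+d(a,v)$. By (1),
$$g_b(v)\ge\exp(-\beta\lambda w(e))\,g_a(v)\quad\text{for all }v.$$

(iii) If $a$ and $a'$ conflict, then $B_a\cap B_{a'}=\emptyset$, by the triangle inequality.

By (i), every node has positive probability. We now check the four kinds of links.

*Case 1: $c\Rightarrow b$.* By (ii), $U_c\subseteq U_b$. Also, $c\in T(a)$ implies $b\in T(a)$. Hence $E_c\subseteq E_b$.

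*Case 2: $c\Rightarrow\neg b$.* A point of $E_c\cap E_b$ lies in $B_a\cap B_{a'}$ for some $a,a'$ with $c\in T(a)$ and $b\in T(a')$. Then $b\in F(a)$, so $a$ and $a'$ conflict, contrary to (iii). Hence $E_c\cap E_b=\emptyset$.

*Case 3: $a\to\neg b$.* Every $a'$ with $b\in T(a')$ conflicts with $a$. So $B_a\cap E_b=\emptyset$ by (iii), and $\mu(E_a\cap E_b)\le\eta\,\mu(E_a)$ by (i).

*Case 4: $a\to b$.* Since $b\in T(a)$, we have $B_a\cap U_b\subseteq E_b$. By (ii),
$$\mu(B_a\setminus U_b)\le(1-\exp(-\beta\lambda))\,\mu(B_a)\le\beta\lambda\,\mu(B_a).$$
Together with (i), this gives $\mu(E_a\setminus E_b)\le(\beta\lambda+\eta)\,\mu(E_a)$.

We have thus built a model with exception rate at most $\beta\lambda+n\exp(-\beta/2)$. If $\lambda=0$, letting $\beta\to\infty$ gives $\varepsilon^*=0$. If $\lambda>0$, take $\beta=4\ln n$. The second term is then $1/n$, which is at most $\lambda$ by Lemma 2. ∎

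Corollary 1 follows from Theorem 1 and Lemma 2.

**Lemma 4** In an $\varepsilon$-model, a chain $a_0\to\cdots\to a_L$ satisfies $P(a_L)\ge(1-\varepsilon)^LP(a_0)$. Conversely, let $A$ be an event of probability $p>0$. After enlarging the space, there are events $A_0\supseteq\cdots\supseteq A_L=A$ such that $A_0$ is the whole space and $P(A_i|A_{i-1})=p^{1/L}$.

**Proof** Each link gives $P(a_i)\ge(1-\varepsilon)P(a_{i-1})$. For the converse, adjoin an independent uniform variable. Use it to add nested portions of the complement to $A$, so that $P(A_i)=p^{i/L}$. ∎

**Theorem 2** For a graph $G$ on $r\ge2$ vertices, $\varepsilon^*(X(G,L))=1-\chi_f^{-1/L}$, and $\ln\chi_f/(4r^2)\le\varepsilon^*(X'(G))\le\ln\chi_f/r^2$.

**Proof** Condition an $\varepsilon$-model of $X(G,L)$ on $z$. The vertices $v$ with $v_L$ true form a random independent set. By Lemma 4 and the link $v_L\Rightarrow z$, it contains each vertex with probability at least $(1-\varepsilon)^L$. Hence $(1-\varepsilon)^L\le1/\chi_f$.

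Conversely, take a random independent set that contains each vertex with probability at least $1/\chi_f$. Let $v_L$ be the event that it contains $v$, make $z$ always true, and fill in the chains by Lemma 4. This is a model with rate $1-\chi_f^{-1/L}$, which proves the equality.

For $L=r^2$, the same distribution is a model of $X'(G)$, and $1-\chi_f^{-1/L}\le\ln\chi_f/L$. This gives the upper bound for $X'(G)$.

For the lower bound, take an $\varepsilon$-model of $X'(G)$. If $\varepsilon>1/(2r)$, the bound holds because $\ln\chi_f\le r$. Otherwise, let $I$ be the set of vertices $v$ such that $v_L$ is true and $u_L$ is false for every neighbor $u$. This set is independent. At most $r$ links leave $v_L$, so
$$P(v\in I\mid z)\ge(1-r\varepsilon)\frac{P(v_L)}{P(z)}\ge(1-r\varepsilon)(1-\varepsilon)^{r^2}\ge\exp(-4r^2\varepsilon).$$
The last step uses $1-x\ge\exp(-2x)$ on $[0,1/2]$. Hence $\exp(-4r^2\varepsilon)\le1/\chi_f$. ∎

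**Theorem 3** For infinitely many $n$, some purely defeasible network with $n$ nodes has $0<\lambda<\infty$ and $\varepsilon^*\ge\frac1{24}\lambda\ln n$.

**Proof** Take $X'(G)$ with $G$ complete on $r\ge2$ vertices. Then $L=r^2$, $\chi_f=r$, and $n=r^3+1\le r^4$. The only conflicts are between $v_L$ and either $u_L$ or $u_{L-1}$, where $u\ne v$.

Set $h(z)=0$, $h(v_i)=-i/(2L)$ and $\tau=3/(2L)$. Each link of the chain from $z$ to $v_L$ has length $1/L$, and the link from $v_L$ to $z$ has length greater than $1/2$. Every conflict path passes through $z$, and both its ends are at distance at least $1/2$ from $z$. So the pair is admissible, and $\lambda\le3/(2r^2)$.

By Theorem 2,
$$\varepsilon^*\ge\frac{\ln r}{4r^2}\ge\frac{\lambda\ln r}{6}\ge\frac{\lambda\ln n}{24}.$$
Finally, $\lambda>0$ by Lemma 2. ∎

**Theorem 4** For networks, polynomial time suffices to compute $\lambda$ and to estimate $\varepsilon^*$ within $5+8\ln n$. When $0<\lambda<\infty$, it also suffices to produce an optimal tour and a $(1+4\ln n)\lambda$-model on at most $n^2$ assignments.

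**Proof** The procedure is as follows.

```
PROCEDURE ESTIMATE_DEGREE
INPUT: a network X with n nodes
1. Compute T(a), F(a) and all conflicts
2. IF some node conflicts with itself THEN RETURN [1/2, 1]
3. Minimize τ ≥ 0, over τ, h and x, subject to
      x(u,u) = 0                for every node u
      x(u,v) ≥ 1                for all conflicting u, v
      |x(u,a) - x(u,b)| ≤ ℓ(e)  for every node u and every
                                positive link e from a to b
   where ℓ(e) = h(b) - h(a) + τ w(e)
4. IF the program is infeasible THEN RETURN [1/2, 1]
5. LET λ be its optimum
6. RETURN [ λ/(2+3λ), min(1, (1 + 4 ln n) λ) ]
END PROCEDURE
```

Every solution in line 3 gives an admissible pair, as one sees by summing along a conflict path. Conversely, an admissible pair gives the solution $x(u,v)=\min\{1,d(u,v)\}$. By Lemma 3, this linear program of polynomial size computes $\lambda$.

By Theorem 1, the returned interval contains $\varepsilon^*$. For $0<\lambda<\infty$, the ratio of its endpoints is
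$$\min\{1,(1+4\ln n)\lambda\}\cdot(2/\lambda+3)\le2(1+4\ln n)+3=5+8\ln n.$$

To find the tour, solve (2) with one flow for each conflicting pair in place of the path variables, and clear denominators. Equality then holds throughout (3). So every component that carries some conflict flow yields an optimal tour.

For the model, use (5) with $\beta=4\ln n$. For fixed $v$, the truth assignment at $(v,\xi)$ changes only at the $n$ thresholds $g_a(v)=n^{4(h(a)-d(a,v))}$. Sorting their rational exponents lists at most $n^2$ assignments in all. Their unnormalized weights are the differences of consecutive thresholds, starting from 0. ∎

The remaining proofs use the following published results. Here $r$ is the number of vertices of a graph and $\chi$ is its chromatic number.

- **(R1)** [Lovász, 75] We have $\chi_f\le\chi\le(1+\ln r)\chi_f$.
- **(R2)** [Zuckerman, 07] Fix $0<\gamma<1/2$. Unless P = NP, no polynomial algorithm estimates $\chi$ within $r^{1-\gamma}$. Consequently, none distinguishes $\chi\le r^\gamma$ from $\chi\ge r^{1-\gamma}$.
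- **(R3)** [Khot and Ponnuswami, 06] Fix $0<\gamma<1/4$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial algorithm estimates $\chi$ within $r/2^{(\log r)^{3/4+\gamma}}$.
- **(R4)** [Chan, 16], in its multi-player form, applied to the Hadamard predicate. Fix $k\ge2$ and $q=2^k-1$. Let $H\subseteq\mathbb F_2^q$ be the Hadamard code, a subgroup with $2^k$ elements. A *game* consists of disjoint finite sets $Q_1,\dots,Q_q$ with union $Q$, and an explicitly given distribution on *constraints* $(u,b)$, where $u\in Q_1\times\dots\times Q_q$ and $b\in\mathbb F_2^q$. An assignment $y:Q\to\mathbb F_2$ satisfies $(u,b)$ if $y(u)+b\in H$. The *value* of the game is the largest probability with which an assignment satisfies a random constraint. For every sufficiently small fixed $\eta>0$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $2^{k-q}+\eta$.
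- **(R5)** [Dinur and Safra, 04] Fix $0<\gamma<1$. For monotone formulas of size $m$, it is NP-hard to estimate within $2^{(\log m)^{1-\gamma}}$ the least number of true variables in a satisfying assignment.

**Theorem 5** Fix $0<\delta<1/4$. (1) Unless P = NP, the cases $\varepsilon^*\le\delta$ and $\varepsilon^*\ge1-\delta$ cannot be distinguished in polynomial time for networks. (2) Unless NP $\subseteq$ BPP, the cases $\varepsilon^*\le\delta$ and $\varepsilon^*\ge1/2-\delta$ cannot be so distinguished for purely defeasible networks.

**Proof of part 1:** For a small constant $\gamma$, take $X(G,L)$ with $L=\lceil\sqrt\gamma\ln r\rceil$, and apply Theorem 2.

If $\chi\le r^\gamma$, then $\varepsilon^*\le\ln\chi_f/L\le\sqrt\gamma$.

If $\chi\ge r^{1-\gamma}$ and $r$ is large, then $\ln\chi_f\ge\frac12\ln r$ by (R1), and $L\le2\sqrt\gamma\ln r$. Hence $\varepsilon^*\ge1-\exp(-1/(4\sqrt\gamma))$.

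Choose $\gamma$ so that these two bounds are at most $\delta$ and at least $1-\delta$, and apply (R2).

**Proof of part 2:** Decreasing $\delta$ only strengthens the claim, so assume that $1/\delta$ is an integer. For $k\ge2$, put
$$q=2^k-1,\qquad \sigma=\frac{k+2}{\delta}+5,\qquad s=2^{k+1}\exp(-\delta^2q/8).$$
Since $\sigma$ grows linearly in $k$ and $q$ exponentially, we can fix $k$ such that
$$2s^{\delta/2}\le2^{-\sigma}. \tag{6}$$
Then fix a sufficiently small $\eta\le2^{-(\sigma+2)q}$, and take a game from (R4).

Let $t=\lceil\log_2|Q|\rceil$. By adding unused elements to $Q_1$, we may assume $2^t>4/\delta$. Set
$$M=t|Q|\le4^t,\qquad L=(k+2)t/\delta,\qquad R=2^{\sigma t}=2^{L+5t}.$$

*The network.* A *column* is a pair $(i,x)$ with $1\le i\le t$ and $x\in Q$. There are $M$ columns. A *row* is a sequence of $t$ constraints $(u^1,b^1),\dots,(u^t,b^t)$. It *prescribes* the value $b^i_j$ for the column $(i,u^i_j)$, and so prescribes values for $tq$ distinct columns. Draw $R$ rows, sampling all their constraints independently.

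The network has a node $z$, a node for each column, and nodes $a_1,\dots,a_L$ for each drawn row $a$. Its links are:

1. $z\to a_1\to\cdots\to a_L$, for each row $a$;
2. $a_L\to c$ if $a$ prescribes 1 for column $c$, and $a_L\to\neg c$ if it prescribes 0;
3. $c\to z$, for each column $c$.

The network is purely defeasible and has polynomial size. A *pattern* is a truth assignment to the columns.

*Case 1: some assignment $y$ has value at least $1-\eta$.* The probability that $y$ violates more than $t/q$ of the constraints of a random row is at most
$$2^t\eta^{t/q}\le2^{-(\sigma+1)t}.$$
So, with probability at least $1-2^{-t}>9/10$, this happens for none of the $R$ rows. Assume that it happens for none.

Choose $e^1,\dots,e^t\in\mathbb F_2^q$ independently. Each is uniform on $H$ with probability $1/2$, and uniform on $\mathbb F_2^q$ otherwise. For $x\in Q_j$, give column $(i,x)$ the value $y(x)+e^i_j$. Every column is true with positive probability.

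This random pattern meets all the prescriptions of a row exactly when $e^i=y(u^i)+b^i$ for every $i$. The $i$-th equation has probability at least $2^{-k-1}$ if $y$ satisfies the $i$-th constraint, and at least $2^{-q-1}$ otherwise. So each row is matched with probability at least
$$2^{-(k+1)t}\,(2^{-q})^{t/q}=2^{-(k+2)t}\ge(1-\delta)^L.$$

Let $a_L$ be the event that row $a$ is matched, make $z$ always true, and fill in the chains by Lemma 4. The links of types 2 and 3 hold without exception, and those of type 1 hold with rate at most $\delta$. Hence $\varepsilon^*\le\delta$.

*Case 2: the value of the game is at most $2^{k-q}+\eta$.* Say that a pattern *favors* a row if it meets at least a fraction $1/2+\delta/2$ of the row's prescriptions. We first show that, with high probability, every pattern favors few rows.

Fix an assignment $y:Q\to\mathbb F_2$ and a vector $e\in\mathbb F_2^q$. Adding $e_j$ to $y$ throughout $Q_j$, for each $j$, gives another assignment. Since $0\in H$, a random constraint satisfies
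$$\Pr[\,y(u)+b=e\,]\le2^{k-q}+\eta\le2^{k+1-q}.$$

Call a constraint *close* to $y$ if $y(u)$ and $b$ agree in at least a fraction $1/2+\delta/4$ of their coordinates. By Hoeffding's inequality, at most $2^q\exp(-\delta^2q/8)$ vectors $e$ have that large a fraction of zeros. So a random constraint is close to $y$ with probability at most $s$.

A pattern consists of $t$ assignments, one for each block of columns. If it favors a row, then at least $\delta t/2$ of the row's constraints are close to their respective assignments. By independence and (6), a fixed pattern favors a random row with probability at most
$$2^ts^{\delta t/2}\le1/R.$$
The probability that some pattern favors $M$ or more of the drawn rows is therefore at most
$$2^M\binom RM R^{-M}\le\frac{2^M}{M!}<\frac1{10}.$$
Assume that every pattern favors fewer than $M$ rows.

Suppose that $P$ is a $(1/2-\delta)$-model. Given $a_L$, the expected fraction of the prescriptions of $a$ that are met is at least $1/2+\delta$. This fraction never exceeds 1, so the pattern favors $a$ with conditional probability at least $\delta$. By Lemma 4,
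$$P(\text{the pattern favors }a)\ge\delta\,2^{-L}P(z). \tag{7}$$
On the other hand, the link $c\to z$ gives $P(c)\le2P(z)$. Hence
$$P(\text{some column is true})\le2M\,P(z). \tag{8}$$

At least $R-M\ge R/2$ rows are not favored by the all-false pattern. Consider the expected number of these rows that are favored under $P$. By (7), it is at least $(R/2)\,\delta\,2^{-L}P(z)$. By (8), it is at most $M\cdot2MP(z)$. Since $P(z)>0$,
$$\delta\,2^{5t-1}\le2M^2\le2^{4t+1}.$$
This says that $2^t\le4/\delta$, a contradiction. Hence $\varepsilon^*\ge1/2-\delta$.

In both cases the reduction succeeds with probability at least $9/10$. A polynomial algorithm distinguishing the two kinds of networks would therefore place NP in BPP. ∎

**Theorem 6** For purely defeasible networks, no polynomial algorithm estimates $\varepsilon^*$ within a constant factor unless P = NP. For fixed $0<\gamma<1/4$, none estimates it within $(\log n)^{1/4-\gamma}$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

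**Proof** Apply an algorithm with factor $\rho$ to $X'(G)$, which has $n=r^3+1$ nodes. Multiply its answer by $r^2$. By Theorem 2, the result $A$ satisfies $A\le\ln\chi_f\le4\rho A$.

Since $\chi_f\le r$, we have $\ln\chi_f-A\le(1-1/(4\rho))\ln r$. By (R1), $\exp(A)$ estimates $\chi$ within
$$(1+\ln r)\,r^{1-1/(4\rho)}.$$
For constant $\rho$, this contradicts (R2). For $\rho=(\log n)^{1/4-\gamma}$ and large $r$, the factor is at most $r/2^{(\log r)^{3/4+\gamma/2}}$, which contradicts (R3). ∎

**Theorem 7** For fixed $0<\gamma<1$, no polynomial algorithm estimates the degree of Horn databases of size $m$ within $2^{(\log m)^{1-\gamma}}$, unless P = NP.

**Proof** Let $\Phi$ be a monotone formula without constants, on $r$ variables indexed modulo $r$. Let $\kappa\ge1$ be the least size of a set of variables that satisfies it.

Take variables $p_0,\dots,p_{r-1}$, and let $Z$ be the set of indices of the false ones. The statement "no cyclic shift of $Z$ satisfies $\Phi$" is a monotone formula $\Psi$ in the $p_i$. Indeed, it is the conjunction of $r$ shifted copies of $\Phi$ with $\wedge$ and $\vee$ exchanged.

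Introduce a variable for each binary gate of $\Psi$, and call the output variable $o$. For a conjunction gate $g$ with inputs $g_1,g_2$, include $g_1\wedge g_2\Rightarrow g$. For a disjunction gate, include $g_1\Rightarrow g$ and $g_2\Rightarrow g$. The defaults are $\mathit{True}\to p_i$ for each $i$, and $\mathit{True}\to\neg o$. This is a Horn database of size polynomial in that of $\Phi$. We claim that its degree is $\kappa/(r+\kappa)$.

In any assignment that respects the strict sentences, $\neg o$ implies $\neg\Psi$, and hence $|Z|\ge\kappa$. An $\varepsilon$-model therefore satisfies
$$r\varepsilon\ge\mathbb E|Z|\ge(1-\varepsilon)\kappa,$$
so $\varepsilon\ge\kappa/(r+\kappa)$.

Conversely, with probability $\kappa/(r+\kappa)$ make all variables true. This gives every antecedent positive probability. Otherwise, let $Z$ be a uniformly random shift of a smallest satisfying set, and give the gates their computed values. The strict sentences always hold, and every default fails with probability exactly $\kappa/(r+\kappa)$.

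The degree thus lies between $\kappa/(2r)$ and $\kappa/r$. An estimate within $2^{(\log m)^{1-\gamma}}$ would give, for large $\Phi$, an estimate of $\kappa$ within $2^{(\log|\Phi|)^{1-\gamma/2}}$. By (R5), this implies P = NP. ∎
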